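\documentclass[11pt]{amsart}

\usepackage[hmargin=1in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\tU}{\widetilde U}

\title[Optimal Consumption under a Lifetime Ruin Constraint]{Optimal Consumption under a Constraint on the Probability of Lifetime Ruin: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bayraktar and Young showed that, in a Black--Scholes market with an exponential lifetime, utility of consumption is maximized under a bound on the probability of lifetime ruin by the feedback strategy of a problem in which ruin is penalized. We give a short, self-contained proof by pointwise maximization. It covers every bound less than one and every strictly increasing, strictly concave $C^1$ utility that satisfies their integrability condition. The penalty is finite unless the bound is zero and the utility is unbounded below.
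\end{abstract}

\maketitle

\section{Introduction}

Lifetime ruin is the event that an individual's wealth runs out while she is alive. \citet{Y04} found the investment strategy that minimizes its probability when consumption is prescribed. \citet{BY08} instead bounded this probability and maximized expected utility of consumption. Their Theorem 3.1 states that there is a constant $P\le 0$ such that the optimal feedback strategy for the unconstrained problem with payment $P$ at ruin solves the constrained problem. \citet{G15} also uses a penalty to handle a ruin constraint, in a finite-horizon model with a Brownian endowment.

The proof of \citet{BY08}, which is the only one we know, rests on the solution of the penalized problem by \citet{KLSS86}. That solution requires a verification theorem and the explicit integration of a Hamilton--Jacobi--Bellman (HJB) equation, and it splits into five cases according to $P$ and the behavior of the utility at zero. To find the right $P$, one then shows that the ruin probability is monotone in $P$, identifies its limits, and obtains its continuity from the implicit function theorem.

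In this note, we prove the theorem without using any result of those two papers. The proof comes from one inequality: for every strategy with initial wealth $x$ and every $y>0$,
\begin{equation}\label{eq:intro}
\text{expected utility}\ \le\ xy+\E\big[g(yM);\ \text{no lifetime ruin}\big].
\end{equation}
Here $g$ is an explicit decreasing function, and $M$ is a Pareto random variable that does not depend on the strategy. The strategy enters the right-hand side only through an event, so we can maximize pointwise, as \citet{BS01} do for a constraint on terminal wealth. Ruin should occur exactly when $M$ is large. One formula then replaces the five cases, and one monotone scalar equation determines $P$. We need no HJB equation, verification theorem, smooth-fit argument, or transversality condition. We also weaken the smoothness of the utility from $C^3$ to $C^1$, and we do not assume that the constraint binds.

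The ingredients of \eqref{eq:intro} are known. The use of a budget constraint and the conjugate utility is the martingale method of \citet{KLS87} and \citet{CH89}. \citet{KW00} used it to reduce utility maximization with a stopping decision to pure optimal stopping. \citet{JK21} carry out this reduction for a retirement problem with the same class of utilities as ours, and they solve the stopping problem through a variational inequality. We instead rewrite the running reward in terms of a running maximum, by means of the Wiener--Hopf factorization. This is the approach of \citet{BL07} to monotone payoff streams; see \citet{W92}, \citet{BE04}, and \citet{CST13} for closely related arguments. Our contribution is the observation that these two devices together give a short and complete solution of the ruin-constrained problem.

In Section 2.1, we describe the model, and in Section 2.2, we prove \eqref{eq:intro} (Lemma~\ref{lem:key}). Section 3.1 solves the penalized problem. Section 3.2 contains the main result, Theorem~\ref{thm:main}, followed by remarks on the extreme values of the bound and on computing $P$.

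\section{The Constrained Consumption Problem}

We first state the constrained problem and its penalized version. We then bound the expected utility of an arbitrary strategy in terms of its ruin event.

\subsection{Statement of the Problem}

Let $Z$ be a standard Brownian motion with respect to a filtration $\{\mathcal F_t\}_{t\ge0}$. The interest rate is $r>0$, and the risky asset has drift $\mu>r$ and volatility $\sigma>0$. An \emph{admissible} strategy consists of a consumption rate $c_t\ge0$ and an amount $\pi_t$ held in the risky asset, both measurable and adapted, with $\int_0^t(c_s+\pi_s^2)\,ds<\infty$ almost surely for all $t$. Wealth satisfies
\begin{equation}\label{eq:wealth}
dX_t=[rX_t+(\mu-r)\pi_t-c_t]\,dt+\sigma\pi_t\,dZ_t,\qquad X_0=x>0,
\end{equation}
and ruin occurs at $\tau_0=\inf\{t\ge0:X_t=0\}$. The time of death $\tau_d$ is exponential with rate $\beta>0$ and independent of $\mathcal F_\infty$. In particular, $\P(\tau=\tau_d)=0$ for every stopping time $\tau$. Given $\varphi=\varphi(x)\in[0,1]$, the problem is to maximize
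\begin{equation}\label{eq:W}
W:=\E\int_0^{\tau_0\wedge\tau_d}U(c_t)\,dt=\E\int_0^{\tau_0}e^{-\beta t}U(c_t)\,dt
\end{equation}
over admissible strategies, subject to
\begin{equation}\label{eq:constraint}
\psi:=\P(\tau_0<\tau_d)=\E\, e^{-\beta\tau_0}\le\varphi .
\end{equation}
Lemma~\ref{lem:key} will show that $W$ is well defined in $[-\infty,\infty)$.

Set $\theta=(\mu-r)/\sigma$ and $\gamma=\theta^2/2$, and factor
\begin{equation}\label{eq:Q}
Q(\rho):=\gamma\rho^2+(\beta-r-\gamma)\rho-\beta=\gamma(\rho-p)(\rho+q),\qquad p>1,\quad q>0.
\end{equation}
This is possible because $Q(0)=-\beta$ and $Q(1)=-r$ are negative. Note that $\gamma pq=\beta$. Throughout, $U:(0,\infty)\to\mathbb R$ is strictly increasing, strictly concave, and $C^1$, and
\begin{equation}\label{eq:A}
\int_1^\infty U'(c)^{q+1}\,dc<\infty .
\end{equation}
This is condition (2.9) of \citet{BY08}, whose exponents are $\lambda_+=p-1$ and $\lambda_-=-q-1$. It forces $U'(\infty)=0$. Here and below, the values of a monotone function at $0$ and $\infty$ are its limits.

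Let $I$ be the inverse of $U'$, with $I(y)=0$ for $y\ge U'(0)$, and let
\[
\tU(y)=\sup_{c\ge0}\,\{U(c)-cy\}=U(I(y))-yI(y),\qquad y>0.
\]
Then $I$ is continuous and nonincreasing, $\tU'=-I$, $\tU(0)=U(\infty)$, and $\tU(\infty)=U(0)$.

For $P\in[-\infty,\infty)$, with the convention $(-\infty)\cdot0=0$, the penalized problem is
\begin{equation}\label{eq:V}
V^*(x;P)=\sup_{\{c_t,\pi_t\}}\,(W+P\psi).
\end{equation}
The associated feedback strategy is
\begin{equation}\label{eq:feedback}
c^P_t=I\big((V^*)'(X_t;P)\big),\qquad
\pi^P_t=-\frac{\mu-r}{\sigma^2}\,\frac{(V^*)'(X_t;P)}{(V^*)''(X_t;P)},\qquad t<\tau_0,
\end{equation}
with $c^P_t=\pi^P_t=0$ for $t\ge\tau_0$. Lemma~\ref{lem:pen} will show that it is well defined for $P<U(\infty)/\beta$.

\subsection{An Upper Bound on Expected Utility}

Define
\[
L_t=\exp\{(\beta-r-\gamma)t-\theta Z_t\},\qquad M=\max_{0\le t\le\tau_d}L_t,
\]
so that $e^{-\beta t}L_t$ is the state price density. Let $N$ be an auxiliary random variable, independent of everything else, with $\P(N\le u)=u^q$ for $0\le u\le1$. The first lemma is the classical Wiener--Hopf factorization for Brownian motion with drift.

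\begin{lemm}\label{lem:WH}
We have $\P(M\ge k)=k^{-p}$ for $k\ge1$, and $L_{\tau_d}$ has the same law as $MN$.
\end{lemm}

\begin{proof}
For complex $\rho$, we have $\E[e^{-\beta t}L_t^\rho]=e^{tQ(\rho)}$. Thus $e^{-\beta t}L_t^p$ is a martingale, and it is at most $e^{-\beta t}k^p$ up to the time $T$ at which $L$ first hits $k$. Optional stopping gives $k^{-p}=\E\,e^{-\beta T}=\P(M\ge k)$. For purely imaginary $\rho$, it follows that
\[
\E\,L_{\tau_d}^\rho=\frac{\beta}{-Q(\rho)}=\frac{p}{p-\rho}\cdot\frac{q}{q+\rho}=\E\,M^\rho\cdot\E\,N^\rho .
\]
Hence $\log L_{\tau_d}$ and $\log(MN)$ have the same characteristic function.
\end{proof}

The solution will be expressed through the two functions
\begin{equation}\label{eq:gh}
g(y)=\frac1\beta\,\E\,\tU(yN),\qquad h(y)=\frac1\beta\,\E[N I(yN)],\qquad y>0.
\end{equation}
We write $D$ for the operator $y\,d/dy$.

\begin{lemm}\label{lem:gh}
The functions $g$ and $h$ are finite, $C^1$, and strictly decreasing, $g$ from $U(\infty)/\beta$ to $U(0)/\beta$ and $h$ from $\infty$ to $0$. Moreover,
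\begin{equation}\label{eq:hode}
(D+q+1)h=qI/\beta,
\end{equation}
and $\tU(yMN)$ and $MNI(yMN)$ are integrable for every $y>0$.
\end{lemm}

\begin{proof}
Since $I(z)=\int_0^\infty\mathbf 1_{\{U'(c)>z\}}\,dc$, Tonelli's theorem gives
\[
h(y)=\frac{q}{\beta y^{q+1}}\int_0^yI(z)z^q\,dz
=\frac{q}{\beta(q+1)}\int_0^\infty\Big(1\wedge\frac{U'(c)}{y}\Big)^{q+1}dc .
\]
By \eqref{eq:A}, the last expression is finite and decreases strictly from $\infty$ to $0$. Differentiating the middle expression gives \eqref{eq:hode}. Next, $\tU(yN)=\tU(y)+\int_{yN}^yI(z)\,dz$. Taking expectations, we get $g(y)=\tU(y)/\beta+yh(y)/q$, so $g$ is finite, and $g'=-h<0$ by \eqref{eq:hode}. The limits of $g$ follow from those of $\tU$ by monotone convergence. Finally, $\E M<\infty$ because $p>1$, and
\[
U(1)-yM\le\tU(yMN)\le\tU(yN),\qquad 0\le MNI(yMN)\le M\cdot NI(yN). \qedhere
\]
\end{proof}

Given $y>0$, let $Y_t=yL_t$. For $b\in(y,\infty]$, let $T_b=\inf\{t\ge0:Y_t\ge b\}$, so that $T_\infty=\infty$ and $\{\tau_d<T_b\}=\{yM<b\}$. Define
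\begin{equation}\label{eq:X}
\cX(y;b)=\E[Mh(yM);\ yM<b]=p\int_1^{b/y}h(ys)\,s^{-p}\,ds .
\end{equation}
The next proof shows that $\cX(y;b)$ is the cost of consuming at the rate $I(Y_t)$ until time $T_b$.

\begin{lemm}\label{lem:key}
For every $y>0$ and every admissible strategy with initial wealth $x$,
\begin{equation}\label{eq:key}
W\le xy+\E[g(yM);\ \tau_d<\tau_0].
\end{equation}
Equality holds if, for some $b\in(y,\infty]$, we have $x=\cX(y;b)$, $\tau_0=T_b$, and $c_t=I(Y_t)$ for $t<T_b$.
\end{lemm}

\begin{proof}
Let $f(z)$ be either $\tU(z)$ or $zI(z)$. Then $\hat f(z):=\beta^{-1}\E f(zN)$ equals $g(z)$ or $zh(z)$, respectively. By Lemma~\ref{lem:WH},
\begin{equation}\label{eq:whole}
R(y):=\E\int_0^\infty e^{-\beta t}f(Y_t)\,dt=\frac1\beta\,\E f(yL_{\tau_d})=\E\hat f(yM).
\end{equation}
For any stopping time $\tau$, the strong Markov property of $Y$ and the lack of memory of $\tau_d$ now give
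\begin{equation}\label{eq:tail}
\E\int_\tau^\infty e^{-\beta t}f(Y_t)\,dt
=\E\big[e^{-\beta\tau}R(Y_\tau);\ \tau<\infty\big]
=\E\Big[\hat f\Big(\max_{\tau\le t\le\tau_d}Y_t\Big);\ \tau<\tau_d\Big].
\end{equation}
The same computation for $|f|$, together with Lemma~\ref{lem:gh}, shows that all these expectations converge absolutely. The maximum in \eqref{eq:tail} is at most $yM$, and it equals $yM$ when $\tau=T_b$. Since $g$ is decreasing, subtracting \eqref{eq:tail} from \eqref{eq:whole} yields
\begin{align}
\E\int_0^\tau e^{-\beta t}\,\tU(Y_t)\,dt&\le\E[g(yM);\ \tau_d<\tau],\quad\text{with equality if }\tau=T_b,\label{eq:stop}\\
\E\int_0^{T_b}e^{-\beta t}\,Y_tI(Y_t)\,dt&=y\,\cX(y;b).\label{eq:cost}
\end{align}

By It\^o's formula, $e^{-\beta t}Y_tX_t+\int_0^te^{-\beta s}Y_sc_s\,ds$ has differential $e^{-\beta t}Y_t(\sigma\pi_t-\theta X_t)\,dZ_t$. Stopped at $\tau_0$, this process is a nonnegative local martingale, hence a supermartingale. Therefore,
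\begin{equation}\label{eq:budget}
\E\int_0^{\tau_0}e^{-\beta t}\,Y_tc_t\,dt\le xy .
\end{equation}
Now integrate the inequality $U(c_t)\le Y_tc_t+\tU(Y_t)$ against $e^{-\beta t}\,dt\,d\P$ over $\{t<\tau_0\}$. Its right-hand side is integrable, so $W$ is well defined, and \eqref{eq:budget} and \eqref{eq:stop} give \eqref{eq:key}. Under the conditions stated for equality, all three inequalities used are equalities; for \eqref{eq:budget}, this follows from \eqref{eq:cost}.
\end{proof}

\section{Main Result}

In this section, we maximize the bound of Lemma~\ref{lem:key} pointwise to solve the penalized problem. We then choose $P$ so that the same strategy solves the constrained problem.

\subsection{Solution of the Penalized Problem}

For $P\in[-\infty,\infty)$, define $b(P)\in[0,\infty]$ by
\[
\{z>0:g(z)>P\}=(0,b(P)).
\]
By Lemma~\ref{lem:gh}, $b(P)>0$ exactly when $P<U(\infty)/\beta$.

\begin{lemm}\label{lem:pen}
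Let $-\infty\le P<U(\infty)/\beta$ and $b=b(P)$. For each $x>0$, there is a unique $y\in(0,b)$ with $\cX(y;b)=x$, and
\begin{equation}\label{eq:value}
V^*(x;P)=xy+\E[g(yM)\vee P].
\end{equation}
The function $V^*(\cdot\,;P)$ is $C^2$, with $(V^*)''<0<(V^*)'$. The rule \eqref{eq:feedback} determines a unique admissible strategy. This strategy attains $V^*(x;P)$, its ruin time is $T_b$, and its probability of lifetime ruin is $(y/b)^p$.
\end{lemm}

\begin{proof}
\emph{The wealth function.} Write $\cX(y)=\cX(y;b)=py^{p-1}\int_y^bh(z)z^{-p}\,dz$. This function is $C^2$ on $(0,b)$. Differentiating it, and using that $h$ is positive and strictly decreasing, we obtain
\[
D\cX=(p-1)\cX-ph,\qquad 0<(p-1)\cX(y)<p\,h(y)\big[1-(y/b)^{p-1}\big].
\]
Thus $-ph<D\cX<0$, and $\cX(y)\to0$ as $y\uparrow b$. Also, $\cX(y)\to\infty$ as $y\downarrow0$, by monotone convergence in \eqref{eq:X}. Hence $\cX$ has a decreasing $C^2$ inverse $\cY:(0,\infty)\to(0,b)$. By \eqref{eq:Q} and \eqref{eq:hode},
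\begin{equation}\label{eq:Xode}
\gamma D^2\cX+(\beta-r+\gamma)D\cX-r\cX=Q(D+1)\cX=-\gamma p\,(D+q+1)h=-I.
\end{equation}

\emph{The strategy.} Take $y=\cY(x)$. For $t<T_b$, set
\begin{equation}\label{eq:strategy}
c_t=I(Y_t),\qquad \pi_t=-\frac{\theta}{\sigma}\,(D\cX)(Y_t),
\end{equation}
and set $c_t=\pi_t=0$ afterward. Since $|D\cX|<ph$, both processes have locally bounded paths, so the strategy is admissible. For $t<T_b$, It\^o's formula and \eqref{eq:Xode} give
\[
d\cX(Y_t)=\big(r\cX-\theta^2D\cX-I\big)(Y_t)\,dt-\theta\,(D\cX)(Y_t)\,dZ_t,
\]
which is \eqref{eq:wealth}. Thus $X_t=\cX(Y_t)>0$ for $t<T_b$, and $X_{T_b}=0$ if $T_b<\infty$. It follows that $\tau_0=T_b$ and $\psi=\P(yM\ge b)=(y/b)^p$.

\emph{Optimality.} Keep this $y$. By Lemma~\ref{lem:key}, every admissible strategy with any initial wealth $x'>0$ satisfies
\begin{equation}\label{eq:pointwise}
W+P\psi\le x'y+\E\big[g(yM)\mathbf 1_{\{\tau_d<\tau_0\}}+P\,\mathbf 1_{\{\tau_0\le\tau_d\}}\big]\le x'y+\E[g(yM)\vee P].
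\end{equation}
For $x'=x$ and the strategy \eqref{eq:strategy}, the first inequality is an equality by Lemma~\ref{lem:key}. So is the second, because $\{\tau_d<T_b\}=\{g(yM)>P\}$. This proves \eqref{eq:value} and shows that \eqref{eq:strategy} is optimal.

\emph{Feedback form.} By \eqref{eq:value} and \eqref{eq:pointwise}, applied also with $x$ and $x'$ interchanged,
\[
\cY(x')(x'-x)\le V^*(x';P)-V^*(x;P)\le\cY(x)(x'-x).
\]
Hence $(V^*)'=\cY$ and $(V^*)'/(V^*)''=(D\cX)\circ\cY$, so \eqref{eq:strategy} obeys \eqref{eq:feedback}. Conversely, let $X$ be any wealth process that obeys \eqref{eq:feedback}. Reversing the change of variables, It\^o's formula shows that $\cY(X_t)$ solves the linear equation $dY_t=(\beta-r)Y_t\,dt-\theta Y_t\,dZ_t$ until ruin. Thus $\cY(X_t)=yL_t$, and the strategy is \eqref{eq:strategy}.
\end{proof}

\subsection{Choice of the Penalty}

We can now prove Theorem 3.1 of \citet{BY08}. Remark~\ref{rem:ends} shows that the provisos at $\varphi=0$ and $\varphi=1$ are necessary.

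\begin{thm}\label{thm:main}
In the setting of Section 2.1, let $x>0$ and $\varphi\in[0,1]$; if $\varphi=1$, assume that $U(\infty)>0$. Then there is a $P\in[-\infty,0]$ for which the feedback strategy $\{c^P_t,\pi^P_t\}$ in \eqref{eq:feedback} maximizes \eqref{eq:W} subject to \eqref{eq:constraint}. The constant $P$ can be taken finite unless $\varphi=0$ and $U(0)=-\infty$.
\end{thm}

\begin{proof}
If $\varphi=1$, the constraint is void, and Lemma~\ref{lem:pen} applies with $P=0$. Otherwise, let $k=\varphi^{-1/p}\in(1,\infty]$, and consider the equation
\begin{equation}\label{eq:root}
p\int_1^{k\vee(b(0)/y)}h(ys)\,s^{-p}\,ds=x,\qquad y>0.
\end{equation}
The left-hand side is continuous and strictly decreasing in $y$. It lies between $p\int_1^kh(ys)s^{-p}\,ds$ and $ph(y)/(p-1)$, so it tends to $\infty$ as $y\downarrow0$ and to $0$ as $y\uparrow\infty$. Let $y$ be the unique root, and set
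\begin{equation}\label{eq:P}
P=g(ky)\wedge0 .
\end{equation}
Then $P<U(\infty)/\beta$, and $P$ is finite unless $k=\infty$ and $U(0)=-\infty$. Moreover, $b:=b(P)=(ky)\vee b(0)$, so \eqref{eq:root} says that $\cX(y;b)=x$.

Let $W^P$ and $\psi^P$ be the expected utility and the ruin probability of $\{c^P_t,\pi^P_t\}$. By Lemma~\ref{lem:pen},
\[
\psi^P=(y/b)^p\le k^{-p}=\varphi ,
\]
so this strategy satisfies the constraint. If $P<0$, then $P=g(ky)$, whence $b=ky$ and $\psi^P=\varphi$. Thus $P\psi^P=P\varphi$ in all cases, and this number is finite. By Lemma~\ref{lem:pen} again, every admissible strategy with $\psi\le\varphi$ satisfies
\[
W+P\varphi\le W+P\psi\le W^P+P\psi^P=W^P+P\varphi .
\]
Therefore $W\le W^P$.
\end{proof}

\begin{rem}\label{rem:ends}
If $P\ge U(\infty)/\beta$, then every strategy has
\[
W+P\psi=P+\E\int_0^{\tau_0}e^{-\beta t}\big(U(c_t)-\beta P\big)\,dt<P,
\]
and the strategies $c\equiv n$, $\pi\equiv0$ approach the value $P$ as $n\to\infty$. So $V^*\equiv P$, the supremum is not attained, and \eqref{eq:feedback} is undefined. Taking $P=0$, we see that no maximizer exists when $\varphi=1$ and $U(\infty)\le0$. Theorem~\ref{thm:main} therefore covers every case in which the problem has a solution.

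If $U(0)=-\infty$, then $b(P)<\infty$ for every finite $P<U(\infty)/\beta$, so $\psi^P>0$. The bound $\varphi=0$ then requires $P=-\infty$. The statement of \citet{BY08} must be read in the same way; this value is the left endpoint $U(0)/\beta$ of the range of penalties in their Lemma 3.4.
\end{rem}

\begin{rem}\label{rem:compute}
\citet{BY08} assume that $\varphi$ is at most the ruin probability of the unconstrained optimum. Suppose that this holds and that $\varphi<1$. Then $\psi^P=\varphi$ also when $P=0$, so $b=ky$ in all cases. The solution is found by solving the single equation
\[
p\int_1^{\varphi^{-1/p}}h(ys)\,s^{-p}\,ds=x
\]
for $y$ and substituting in \eqref{eq:strategy} and \eqref{eq:P}. Ruin occurs when $L$ first reaches $\varphi^{-1/p}$. For a given value of $\varphi$, this time depends on neither the utility function nor the initial wealth.
\end{rem}

\begin{thebibliography}{13}

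\bibitem[Bank and El~Karoui(2004)]{BE04}
P.~Bank and N.~El~Karoui.
\newblock A stochastic representation theorem with applications to optimization and obstacle problems.
\newblock {\em Ann. Probab.}, 32(1B):1030--1067, 2004.

\bibitem[Basak and Shapiro(2001)]{BS01}
S.~Basak and A.~Shapiro.
\newblock Value-at-risk-based risk management: Optimal policies and asset prices.
\newblock {\em Rev. Financ. Stud.}, 14(2):371--405, 2001.

\bibitem[Bayraktar and Young(2008)]{BY08}
E.~Bayraktar and V.~R. Young.
\newblock Maximizing utility of consumption subject to a constraint on the probability of lifetime ruin.
\newblock {\em Finance Res. Lett.}, 5(4):204--212, 2008.
\newblock Cited with the numbering of arXiv:1206.6268 (2012).

\bibitem[Boyarchenko and Levendorski\u{\i}(2007)]{BL07}
S.~Boyarchenko and S.~Levendorski\u{\i}.
\newblock {\em Irreversible Decisions under Uncertainty: Optimal Stopping Made Easy}.
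\newblock Springer, Berlin, 2007.

\bibitem[Christensen et~al.(2013)Christensen, Salminen, and Ta]{CST13}
S.~Christensen, P.~Salminen, and B.~Q. Ta.
\newblock Optimal stopping of strong Markov processes.
\newblock {\em Stochastic Process. Appl.}, 123(3):1138--1159, 2013.

\bibitem[Cox and Huang(1989)]{CH89}
J.~C. Cox and C.-F. Huang.
\newblock Optimal consumption and portfolio policies when asset prices follow a diffusion process.
\newblock {\em J. Econom. Theory}, 49(1):33--83, 1989.

\bibitem[Grandits(2015)]{G15}
P.~Grandits.
\newblock An optimal consumption problem in finite time with a constraint on the ruin probability.
\newblock {\em Finance Stoch.}, 19(4):791--847, 2015.

\bibitem[Jeon and Koo(2021)]{JK21}
J.~Jeon and H.~K. Koo.
\newblock A unified approach to retirement and consumption-portfolio choice.
\newblock Preprint, arXiv:2111.00369, 2021.

\bibitem[Karatzas et~al.(1986)Karatzas, Lehoczky, Sethi, and Shreve]{KLSS86}
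I.~Karatzas, J.~P. Lehoczky, S.~P. Sethi, and S.~E. Shreve.
\newblock Explicit solution of a general consumption/investment problem.
\newblock {\em Math. Oper. Res.}, 11(2):261--294, 1986.

\bibitem[Karatzas et~al.(1987)Karatzas, Lehoczky, and Shreve]{KLS87}
I.~Karatzas, J.~P. Lehoczky, and S.~E. Shreve.
\newblock Optimal portfolio and consumption decisions for a ``small investor'' on a finite horizon.
\newblock {\em SIAM J. Control Optim.}, 25(6):1557--1586, 1987.

\bibitem[Karatzas and Wang(2000)]{KW00}
I.~Karatzas and H.~Wang.
\newblock Utility maximization with discretionary stopping.
\newblock {\em SIAM J. Control Optim.}, 39(1):306--329, 2000.

\bibitem[Weber(1992)]{W92}
R.~Weber.
\newblock On the Gittins index for multiarmed bandits.
\newblock {\em Ann. Appl. Probab.}, 2(4):1024--1033, 1992.

\bibitem[Young(2004)]{Y04}
V.~R. Young.
\newblock Optimal investment strategy to minimize the probability of lifetime ruin.
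\newblock {\em N. Am. Actuar. J.}, 8(4):105--126, 2004.

\end{thebibliography}

\end{document}
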